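\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Diffusions with Lipschitz coefficients: A short proof that the basic
adjoint relationship identifies stationary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a probability distribution satisfying the basic
adjoint relationship of a diffusion with globally Lipschitz coefficients is
stationary. This theorem underlies the algorithm of He and Dai for diffusion
models of many-server queues. The proof inserts one explicit family of test
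functions into the relationship. Its tools are It\^o's formula, Gronwall's
inequality, and the Markov property. It requires neither ellipticity nor any
moment of the distribution, and the test functions have compact support. We also
give short proofs of the three propositions that justify the algorithm. The one
on convergence of the computed density remains conditional on the conjecture of
He and Dai about signed measures.
\end{abstract}

\section{Introduction}

This paper concerns the equation from which the stationary distribution of a
multidimensional diffusion is computed. \citet{HeDai} approximate a many-server
queue with abandonment by a diffusion, and they look for a distribution under
which the generator, applied to any smooth test function, has mean zero. This
condition is known as the \emph{basic adjoint relationship}. Their Theorem~1
asserts that a probability distribution with this property is stationary,
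provided that the coefficients are Lipschitz continuous and the diffusion is
uniformly elliptic.

The theorem would be immediate if the transition semigroup mapped test functions
to test functions. One could then differentiate the mean of the transformed
function in time and obtain zero. When the coefficients are only Lipschitz, the
stochastic differential equation directly provides one derivative, whereas the
generator asks for two. Every proof has to deal with the missing derivative.

Our way of dealing with it is to settle for an inequality. Two probability
distributions coincide as soon as one is dominated by the other, so the test
functions need only follow the semigroup up to a small \emph{one-sided} error.
We obtain such functions by maximizing against a quadratic penalty and then
averaging over a small ball. The error is controlled by the usual mean square
estimate for two solutions driven by the same Brownian motion. The whole
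argument is in Section~\ref{sec:proof}. It proves more than the statement in
\citet{HeDai}, because it does not use ellipticity and it uses the relationship
only for smooth functions of compact support.

The theorem itself is classical. \citet{HeDai} attribute it to Proposition~9.2
in Chapter~4 of \citet{EK}. That proposition tests stationarity on a core of the
generator, so it leaves the task of showing that smooth functions are enough.
Three methods are commonly used for this task. The first is due to
\citet{Ech}; see Theorem~9.17 in the same chapter. It extends a positive linear
functional to obtain stationary Markov chains, extracts a limit in path space,
and identifies the limit through the martingale problem. The second is the
superposition principle of \citet{Fig}, \citet{Tre}, and \citet{BRSh}. It smooths
the Fokker--Planck equation and again passes to a limit in path space. The third
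uses ellipticity and the regularity theory of elliptic equations; see
\citet{BRSt}, \citet{BKRS}, and the recent survey by \citet{Lee}. These methods
reach well beyond Lipschitz coefficients. In the Lipschitz case our proof
replaces them by a direct calculation, in which no process is constructed, no
subsequence is extracted, and no partial differential equation is solved.

The closest earlier work is in stochastic control. \citet{FV} used the duality
between measures satisfying an adjoint relationship and smooth subsolutions.
\citet{Kry} constructed smooth subsolutions for Lipschitz coefficients by
``shaking'' the coefficients and mollifying the value function of an auxiliary
control problem; see also \citet{BJ}. \citet{BGQ} applied this construction to
linear programs over occupation measures. The idea that a one-sided smooth
approximation suffices is taken from these papers. Maximization against a
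quadratic penalty is the sup-convolution of \citet{LL}, which \citet{JLS} used
for viscosity solutions of second order equations. What we add is a direct
verification: with an exponentially increasing penalty, the required inequality
follows in a few lines from the mean square estimate. Neither an auxiliary
control problem nor the theory of viscosity solutions is then needed. In a
related recent paper, \citet{LuZhu} insert a mollified resolvent into the basic
adjoint relationship of a reflecting Brownian motion. Their coefficients are
constant, and their difficulty lies at the boundary.

Section~\ref{sec:diffusion} states the theorem and Section~\ref{sec:proof} proves
it. Section~\ref{sec:algorithm} turns to the three propositions of \citet{HeDai}
on their finite element algorithm, two of which we obtain under weaker
hypotheses. Section~\ref{sec:conclusion} contains some closing remarks. The
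propositions play no part in the proof of the theorem, and they are proved in
the appendix.

\subsection*{Notation}

A prime on a vector or matrix denotes transposition, and $|\cdot|$ is the square
root of the sum of the squared entries. We write $u^{+}=\max\{u,0\}$ and
$u\wedge v=\min\{u,v\}$. The class $C_b^2(\R^d)$ consists of the $C^2$ functions
whose derivatives of orders one and two are bounded; the functions themselves
may be unbounded. The class $C_c^\infty(\R^d)$ consists of the smooth functions
of compact support. The integral of $f$ against a measure $\pi$ is written
$\pi(f)$.

\section{Diffusion processes}\label{sec:diffusion}

Let $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times m}$ satisfy
\begin{equation}\label{eq:lip}
|b(x)-b(y)|+|\sigma(x)-\sigma(y)|\le c_1|x-y|\qquad\text{for all }x,y\in\R^d .
\end{equation}
Given an $m$-dimensional standard Brownian motion $B$ and an independent initial
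state $X(0)$, consider the equation
\begin{equation}\label{eq:sde}
X(t)=X(0)+\int_0^t b(X(s))\dd s+\int_0^t\sigma(X(s))\dd B(s).
\end{equation}
We denote by $X^x$ the solution that starts at $x$. The same $B$ is used for
every $x$.

We take the following textbook facts for granted; see, e.g., Chapter~5 of
\citet{KS}. Under \eqref{eq:lip}, equation \eqref{eq:sde} has a unique strong
solution, and its paths are continuous. All moments of $\sup_{s\le t}|X^x(s)|$
are finite. The solution is a Markov process: the operators
$P_tf(x)=\E[f(X^x(t))]$ on bounded Borel functions satisfy $P_{t+h}=P_hP_t$, and
$\E[f(X(t))]=\pi(P_tf)$ when $X(0)$ has distribution $\pi$. We call $\pi$
\emph{stationary} if, with this initial distribution, $X(t)$ has distribution
$\pi$ at all times.

Put $\Sigma=\sigma\sigma'$ and
\[
\G f(x)=\sum_{j=1}^d b_j(x)\frac{\partial f(x)}{\partial x_j}
+\frac12\sum_{j,\ell=1}^d\Sigma_{j\ell}(x)
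\frac{\partial^2f(x)}{\partial x_j\partial x_\ell}.
\]
The basic adjoint relationship of \citet{HeDai} is
\begin{equation}\label{eq:bar}
\pi(\G f)=0\qquad\text{for all }f\in C_b^2(\R^d).
\end{equation}
Since $C_c^\infty(\R^d)\subset C_b^2(\R^d)$, their Theorem~1 is contained in the
following statement.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:lip}. If a probability distribution $\pi$ on $\R^d$ satisfies
$\pi(\G f)=0$ for all $f\in C_c^\infty(\R^d)$, then $\pi$ is stationary for
\eqref{eq:sde}.
\end{theorem}

\section{A proof by explicit test functions}\label{sec:proof}

\subsection{Two moment estimates}

The first estimate below compares one solution with a translate of another. The
second serves only to make the test functions compactly supported. Let
$\theta(x)=(1+|x|^2)^{-1}$.

\begin{lemma}\label{lem:moments}
Under \eqref{eq:lip}, there is a constant $\kappa>0$ such that for all
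$x,z,w\in\R^d$ and $t\ge0$,
\begin{align}
\E|X^x(t)-X^z(t)-w|^2&\le e^{\kappa t}\big(|x-z-w|^2+\kappa t|w|^2\big),
\label{eq:couple}\\
P_t\theta(x)&\le e^{\kappa t}\theta(x).\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
Let $D=X^x-X^z-w$. By It\^o's formula, $|D|^2$ has drift
\[
2D'\big(b(X^x)-b(X^z)\big)+|\sigma(X^x)-\sigma(X^z)|^2
\le|D|^2+c_1^2|D+w|^2\le\kappa(|D|^2+|w|^2)
\]
for any $\kappa\ge1+2c_1^2$. Next, the derivatives of $\theta$ of order $i=1,2$
are bounded by a multiple of $\theta(x)(1+|x|)^{-i}$, while $b$ and $\sigma$ grow
at most linearly. Hence $\G\theta\le\kappa\theta$ when $\kappa$ is large enough.
In It\^o's formula for $|D|^2$ and for $\theta(X^x)$, the stochastic integrals
have mean zero because all moments are finite. Both estimates now follow by
taking expectations and applying Gronwall's inequality.
\end{proof}

\subsection{The test functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
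Let $X(0)$ have distribution $\pi$ and fix $T>0$. It suffices to prove that
\begin{equation}\label{eq:goal}
\pi(P_Tf)\le\pi(f)\qquad\text{for every nonnegative }f\in C_c^\infty(\R^d).
\end{equation}
Indeed, the distribution of $X(T)$ is then dominated by $\pi$, and both have
mass one. After multiplying $f$ by a constant, we may assume that $f\le1$ and
$|\nabla f|\le1$.

Fix $\varepsilon\in(0,1)$ and a smooth probability density $\rho$ supported in
$\{|w|\le\varepsilon\}$. For $0\le t\le T$, put $a_t=e^{\kappa t}/\varepsilon$
and define
\begin{equation}\label{eq:V}
v_t(y)=\sup_{x\in\R^d}\big(P_tf(x)-\varepsilon-a_t|x-y|^2\big)^+,
\qquad
V_t(z)=\int_{\R^d}v_t(z+w)\rho(w)\dd w .
\end{equation}
The function $v_t$ takes values in $[0,1]$. It is a supremum of continuous
functions of $y$, so it is Borel measurable.

\medskip\noindent\emph{Step 1: the two ends.}
We have $f(x)\le f(y)+|x-y|\le f(y)+\varepsilon+|x-y|^2/\varepsilon$, so
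$v_0\le f$. Choosing $x=z$ in the supremum gives
$v_T(z+w)\ge P_Tf(z)-\varepsilon-a_T|w|^2$. Averaging over $w$, we obtain
\begin{equation}\label{eq:ends}
V_0\le f+\varepsilon\qquad\text{and}\qquad
P_Tf\le V_T+(1+e^{\kappa T})\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 2: one time step.}
Let $0\le t<t+h\le T$. By the definition of $v_t$, for all $x,z,w\in\R^d$,
\[
P_tf(X^x(h))-\varepsilon\le v_t(X^z(h)+w)+a_t|X^x(h)-X^z(h)-w|^2 .
\]
Take expectations. By \eqref{eq:couple} and the identity
$a_te^{\kappa h}=a_{t+h}$,
\[
P_{t+h}f(x)-\varepsilon-a_{t+h}|x-z-w|^2
\le\E[v_t(X^z(h)+w)]+a_{t+h}\kappa h|w|^2 .
\]
The right side is nonnegative and does not involve $x$, so it is an upper bound
for $v_{t+h}(z+w)$. Averaging over $w$ gives
\begin{equation}\label{eq:step}
V_{t+h}\le P_hV_t+\kappa e^{\kappa T}\varepsilon h .
\end{equation}

\medskip\noindent\emph{Step 3: the adjoint relationship.}
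Since $f$ is bounded by a multiple of $\theta$, estimate \eqref{eq:decay} yields
a radius $R$ such that $P_tf(x)\le\varepsilon$ for $|x|>R$ and $t\le T$. As
$P_tf\le1\le a_t$, it follows that $v_t(y)=0$ for $|y|>R+1$, and so $V_t(z)=0$
for $|z|>R+2$. Derivatives of $V_t$ can be placed on $\rho$. Thus
$V_t\in C_c^\infty(\R^d)$, and each of its derivatives is bounded uniformly in
$t$. Because $b$ and $\Sigma$ are Lipschitz on bounded sets, the functions
$\G V_t$ are bounded and Lipschitz uniformly in $t$. In other words, for some
$M<\infty$ that may depend on $\varepsilon$,
\[
|\G V_t(x)-\G V_t(y)|\le M(|x-y|\wedge1)\qquad
\text{for all }x,y\in\R^d\text{ and }t\le T .
\]
By hypothesis, $\E[\G V_t(X(0))]=\pi(\G V_t)=0$. It\^o's formula for the fixed
function $V_t$ therefore gives
\begin{equation}\label{eq:small}
\pi(P_hV_t)-\pi(V_t)=\int_0^h\E\big[\G V_t(X(s))-\G V_t(X(0))\big]\dd s
\le Mh\,\omega(h),
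\end{equation}
where $\omega(h)=\E[\sup_{s\le h}|X(s)-X(0)|\wedge1]$. By path continuity and
bounded convergence, $\omega(h)\to0$ as $h\to0$.

\medskip\noindent\emph{Step 4: summation.}
Take $h=T/n$. Integrate \eqref{eq:step} against $\pi$, apply \eqref{eq:small},
and sum over $t=0,h,\ldots,T-h$. The result is
\[
\pi(V_T)\le\pi(V_0)+\kappa Te^{\kappa T}\varepsilon+MT\omega(T/n).
\]
Letting $n\to\infty$ and using \eqref{eq:ends}, we find
\[
\pi(P_Tf)\le\pi(f)+\big(2+(1+\kappa T)e^{\kappa T}\big)\varepsilon .
\]
Since $\varepsilon$ is arbitrary, \eqref{eq:goal} holds.
\end{proof}

\section{The finite element algorithm}\label{sec:algorithm}

This section states the results that lead from Theorem~\ref{thm:main} to the
algorithm. They carry the same numbers as in \citet{HeDai}. Throughout the
section, \eqref{eq:lip} holds and $r\ge0$ is a fixed function, the
\emph{reference density}, such that
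\begin{equation}\label{eq:r}
\int_{\R^d}\big(1+|b(x)|^2+|\Sigma(x)|^2\big)r(x)\dd x<\infty .
\end{equation}
We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the
norm of $L^2(\R^d,r)$. Let $H$ be the closure of $\{\G f:f\in C_b^2(\R^d)\}$ in
this space. For finite-dimensional subspaces $H_k$ of $H$, the notation
$H_k\to H$ means that $\dist(\varphi,H_k)\to0$ for each $\varphi\in H$.

\subsection{Approximating the stationary density}

Let $c$ be the constant function one and $\bar c_k$ its orthogonal projection
onto $H_k$. The algorithm returns the function $q_kr$, where
\[
q_k=\frac{c-\bar c_k}{\|c-\bar c_k\|^2}.
\]
Condition (ii) below is Conjecture~2 of \citet{HeDai}, who also take it as a
hypothesis here.

\begin{proposition}\label{prop:conv}
Suppose that
\begin{enumerate}
\item[(i)] $X$ has exactly one stationary distribution, and it has a density
$g=qr$ with $q\in L^2(\R^d,r)$;
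\item[(ii)] every finite signed measure of total mass one that satisfies
\eqref{eq:bar} is nonnegative.
\end{enumerate}
If $H_k\to H$, then $\|q_k-q\|\to0$. If $r$ is also bounded, then
$\int_{\R^d}(q_kr-g)^2\dd x\to0$.
\end{proposition}

\subsection{The finite element spaces}

Let $K=I_1\times\cdots\times I_d$ be a product of compact intervals. A
\emph{lattice mesh} $\Delta$ consists of a finite partition of each $I_j$. It
cuts $K$ into boxes, called \emph{elements}, and $|\Delta|$ is the length of the
longest edge of an element. Let $S_j$ be the space of $C^1$ functions on $\R$
that vanish outside $I_j$ and are polynomials of degree at most three between
consecutive partition points. A member of $S_j$ is specified by freely choosing
its value and its derivative at each interior partition point. The cubic Hermite
functions are the corresponding basis.

Let $C$ be the linear span of the products $s_1(x_1)\cdots s_d(x_d)$ with
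$s_j\in S_j$. This is the space used by \citet{HeDai}, and their tensor-product
Hermite functions form a basis of it. Each $f\in C$ has compact support and a
Lipschitz gradient. The function $\G f$ is defined away from the element
boundaries, hence almost everywhere.

\begin{proposition}\label{prop:indep}
Suppose that $r(x)>0$ and $\Sigma_{11}(x)>0$ for all $x\in\R^d$. If $\{f_i\}$ is
a basis of $C$, then $\{\G f_i\}$ is linearly independent in $L^2(\R^d,r)$. In
particular, the matrix $(\langle\G f_i,\G f_\ell\rangle)$ of the linear system
for the projection is invertible.
\end{proposition}

\begin{proposition}\label{prop:dense}
Let $C_k$ be the space built from a lattice mesh $\Delta_k$ on a box $K_k$, and
let $H_k=\{\G f:f\in C_k\}$. Then $H_k\subset H$. If $|\Delta_k|\to0$ and
$K_k\uparrow\R^d$, then $H_k\to H$.
\end{proposition}

The original version of Proposition~\ref{prop:indep} assumes that $\Sigma$ is
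uniformly elliptic and continuously differentiable, and its proof uses a
uniqueness theorem for weak solutions of elliptic equations. The proof in the
appendix only inspects the leading term of a polynomial.

The original version of Proposition~\ref{prop:dense} assumes nested meshes with
bounded aspect ratios, and its proof uses a multivariate interpolation estimate.
In that proof the interpolant vanishes on the boundary of a box while the
interpolated polynomial need not, so the estimate does not apply to the elements
along that boundary. We apply a cutoff first. This removes the problem and
reduces the interpolation to Rolle's theorem in one variable.

\section{Concluding remarks}\label{sec:conclusion}

The proof of Theorem~\ref{thm:main} works because a shift by $w$ costs only a
multiple of $t|w|^2$ in \eqref{eq:couple}. With a penalty of order
$1/\varepsilon$ and shifts of order $\varepsilon$, the error per unit time is of
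order $\varepsilon$. The derivatives of the test functions are large, but they
enter only through $M$, which disappears when the time step tends to zero.

The nonnegativity of $\pi$ is used when the inequalities \eqref{eq:ends} and
\eqref{eq:step} are integrated. For this reason the argument does not prove the
conjecture on signed measures that is assumed in Proposition~\ref{prop:conv}.

\appendix
\section*{Appendix}

We use the following consequence of \eqref{eq:r} and dominated convergence.
\begin{enumerate}
\item[$(*)$] If the first and second derivatives of $f_n$ are uniformly bounded
and converge almost everywhere to those of $f$, then $\|\G f_n-\G f\|\to0$.
\end{enumerate}
By a \emph{product function} we mean a function $f_1(x_1)\cdots f_d(x_d)$ with
every $f_j\in C_c^\infty(\R)$.

\begin{lemma}\label{lem:products}
The functions $\G f$, with $f$ a product function, span a dense subspace of $H$.
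\end{lemma}

\begin{proof}
Let $f\in C_b^2(\R^d)$. Choose a smooth $\chi$ that equals one on $[-1,1]$ and
vanishes outside $[-2,2]$, and put $\chi_n(x)=\prod_j\chi(x_j/n)$. On
$[-2n,2n]^d$ we have $f=O(n)$, and the derivatives of $\chi_n$ of order $i$ are
$O(n^{-i})$. So $\G(\chi_nf)\to\G f$ by $(*)$.

Now fix $n$. By the Weierstrass theorem for $C^2$ functions, there are
polynomials $p_i$ that converge to $f$ uniformly on $[-2n,2n]^d$, together with
their first and second derivatives. So $\G(\chi_np_i)\to\G(\chi_nf)$ by $(*)$.
Each $\chi_np_i$ is a finite sum of product functions.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:conv}}

This is the projection argument of \citet{DH}, which we include for
completeness.

\begin{proof}
For $f\in C_c^\infty(\R^d)$, It\^o's formula for the stationary process gives
$\langle\G f,q\rangle=0$. By Lemma~\ref{lem:products}, $q$ is orthogonal to $H$.
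Since $\langle c,q\rangle=1$, we have $c\notin H$. Let $\bar c$ be the projection
of $c$ onto $H$ and put $q_*=(c-\bar c)/\|c-\bar c\|^2$. Then $q_*$ is orthogonal
to $H$ and $\langle c,q_*\rangle=1$. Thus $q_*r\dd x$ is a finite signed measure
of mass one that satisfies \eqref{eq:bar}. It is nonnegative by (ii) and
stationary by Theorem~\ref{thm:main}, so $q_*=q$ by (i).

Because $H_k\subset H$, the function $\bar c_k$ is also the projection of
$\bar c$ onto $H_k$. Hence $\|\bar c_k-\bar c\|=\dist(\bar c,H_k)\to0$, and
$q_k\to q$. Finally, $\int(q_kr-g)^2\dd x\le\|q_k-q\|^2\sup r$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:indep}}

\begin{proof}
Let $f\in C$ be nonzero. We show that $\|\G f\|>0$. Let $a$ be the largest
partition point of $I_1$ such that $f$ vanishes on $\{x_1\le a\}$. On some
element whose left face lies in $\{x_1=a\}$, the function $f$ is a nonzero
polynomial. As $f$ is $C^1$, both $f$ and $\partial f/\partial x_1$ vanish on
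that face. On this element we can therefore write $f(x)=(x_1-a)^\nu p(x)$, where
$\nu\ge2$ and the polynomial $p$ is nonzero at some point $x^*$ of the face.
Inside the element,
\[
\frac{\G f(x)}{(x_1-a)^{\nu-2}}
=\tfrac12\nu(\nu-1)\Sigma_{11}(x)p(x)+O(x_1-a).
\]
The right side has a nonzero limit as $x\to x^*$. So $\G f\ne0$ on a nonempty
open set, and $\|\G f\|>0$ because $r>0$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:dense}}

\begin{proof}
The mollifications of any $f\in C_k$ belong to $C_c^\infty(\R^d)$ and converge to
$f$ in the sense of $(*)$. Thus $H_k\subset H$.

The set of $\varphi$ with $\dist(\varphi,H_k)\to0$ is a closed linear subspace.
By Lemma~\ref{lem:products}, it is enough to show that it contains $\G f$ for a
product function $f(x)=\prod_jf_j(x_j)$. For large $k$, the support of $f_j$ lies
in the interior of the $j$th side of $K_k$. Let $s_{j,k}$ be the member of the
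space $S_j$ for $\Delta_k$ that has the same value and derivative as $f_j$ at
every partition point.

On each partition interval, $e=f_j-s_{j,k}$ has a double zero at both ends. By
Rolle's theorem, each of $e,e^{(1)},e^{(2)},e^{(3)}$ has a zero in the interval.
Since $e^{(4)}=f_j^{(4)}$ there, successive integrations give
\[
|e^{(i)}|\le|\Delta_k|^{4-i}\sup|f_j^{(4)}|\qquad\text{for }i=0,1,2,3 .
\]
Outside the $j$th side of $K_k$, the function $e$ is zero. Hence the functions
$s_k(x)=\prod_js_{j,k}(x_j)$, which belong to $C_k$, converge to $f$ in the sense
of $(*)$. It follows that $\dist(\G f,H_k)\le\|\G s_k-\G f\|\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barles and Jakobsen(2002)]{BJ}
Barles, G. and Jakobsen, E.~R. (2002). On the convergence rate of approximation
schemes for Hamilton--Jacobi--Bellman equations. \emph{M2AN Math. Model. Numer.
Anal.} \textbf{36} 33--54.

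\bibitem[Bogachev et~al.(2015)]{BKRS}
Bogachev, V.~I., Krylov, N.~V., R\"ockner, M. and Shaposhnikov, S.~V. (2015).
\emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society,
Providence, RI.

\bibitem[Bogachev et~al.(2021)]{BRSh}
Bogachev, V.~I., R\"ockner, M. and Shaposhnikov, S.~V. (2021). On the
Ambrosio--Figalli--Trevisan superposition principle for probability solutions to
Fokker--Planck--Kolmogorov equations. \emph{J. Dynam. Differential Equations}
\textbf{33} 715--739.

\bibitem[Bogachev et~al.(2002)]{BRSt}
Bogachev, V.~I., R\"ockner, M. and Stannat, W. (2002). Uniqueness of solutions of
elliptic equations and uniqueness of invariant measures of diffusions.
\emph{Sb. Math.} \textbf{193} 945--976.

\bibitem[Buckdahn et~al.(2011)]{BGQ}
Buckdahn, R., Goreac, D. and Quincampoix, M. (2011). Stochastic optimal control
and linear programming approach. \emph{Appl. Math. Optim.} \textbf{63} 257--276.

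\bibitem[Dai and Harrison(1992)]{DH}
Dai, J.~G. and Harrison, J.~M. (1992). Reflected Brownian motion in an orthant:
Numerical methods for steady-state analysis. \emph{Ann. Appl. Probab.}
\textbf{2} 65--86.

\bibitem[Echeverr\'ia(1982)]{Ech}
Echeverr\'ia, P. (1982). A criterion for invariant measures of Markov processes.
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{61} 1--16.

\bibitem[Ethier and Kurtz(1986)]{EK}
Ethier, S.~N. and Kurtz, T.~G. (1986). \emph{Markov Processes: Characterization
and Convergence}. Wiley, New York.

\bibitem[Figalli(2008)]{Fig}
Figalli, A. (2008). Existence and uniqueness of martingale solutions for SDEs
with rough or degenerate coefficients. \emph{J. Funct. Anal.} \textbf{254}
109--153.

\bibitem[Fleming and Vermes(1989)]{FV}
Fleming, W.~H. and Vermes, D. (1989). Convex duality approach to the optimal
control of diffusions. \emph{SIAM J. Control Optim.} \textbf{27} 1136--1155.

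\bibitem[He and Dai(2011)]{HeDai}
He, S. and Dai, J.~G. (2011). Many-server queues with customer abandonment:
Numerical analysis of their diffusion models. arXiv:1104.0347.

\bibitem[Jensen et~al.(1988)]{JLS}
Jensen, R., Lions, P.-L. and Souganidis, P.~E. (1988). A uniqueness result for
viscosity solutions of second order fully nonlinear partial differential
equations. \emph{Proc. Amer. Math. Soc.} \textbf{102} 975--978.

\bibitem[Karatzas and Shreve(1991)]{KS}
Karatzas, I. and Shreve, S.~E. (1991). \emph{Brownian Motion and Stochastic
Calculus}, 2nd ed. Springer, New York.

\bibitem[Krylov(2000)]{Kry}
Krylov, N.~V. (2000). On the rate of convergence of finite-difference
approximations for Bellman's equations with variable coefficients.
\emph{Probab. Theory Related Fields} \textbf{117} 1--16.

\bibitem[Lasry and Lions(1986)]{LL}
Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert
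spaces. \emph{Israel J. Math.} \textbf{55} 257--266.

\bibitem[Lee(2026)]{Lee}
Lee, H. (2026). A note on the existence, regularity, and uniqueness of
infinitesimally invariant measures. arXiv:2612.22011.

\bibitem[Lu and Zhu(2026)]{LuZhu}
Lu, Y. and Zhu, Y. (2026). An AI-assisted solution to the signed BAR conjecture:
Uniqueness in the Harrison--Reiman class and a completely-$\mathcal S$ class
obstruction. arXiv:2607.03639.

\bibitem[Trevisan(2016)]{Tre}
Trevisan, D. (2016). Well-posedness of multidimensional diffusion processes with
weakly differentiable coefficients. \emph{Electron. J. Probab.} \textbf{21},
paper no.~22.

\end{thebibliography}

\end{document}
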